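# Sharp Smoothness Thresholds for the Generic Validity of the Weakest Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider programs in $\mathbb R^n$, $n\ge2$, with finitely many inequality and equality constraints. We determine how smooth the constraints must be so that, for almost every right-hand side, the Kuhn–Tucker condition holds at all local maxima of all objectives in a given class. For differentiable objectives this asks whether the weakest constraint qualification of Gould and Tolle is generic, and examples show that the full Morse–Sard smoothness $n$ is needed. For linear objectives, or for $C^2$ objectives, the exact threshold is $(n+1)/2$ when $n\le5$ and $n-1$ when $n\ge6$. The threshold is also found for every intermediate Hölder class of objectives, endpoints included. In every infinite-dimensional Banach space, genericity fails for a single quartic inequality.

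## 1. Introduction

Let $X$ be a real Banach space, let $g=(g_1,\dots,g_m):X\to\mathbb R^m$ be continuously differentiable, and fix $0\le m_0\le m$. For $b\in\mathbb R^m$ consider the problem

$$\text{maximize } f(x)\ \text{ over }\ S_b=\{x: g_i(x)\le b_i\ (i\le m_0),\ \ g_i(x)=b_i\ (i>m_0)\}.\tag{1.1}$$

Gould and Tolle [9], extending their finite-dimensional work [8], weakened the constraint qualification of Guignard [11] by using weak tangents. For reflexive $X$ they showed that their qualification holds at a point exactly when every objective with a local maximum there satisfies the Kuhn–Tucker condition. At a single point, therefore, their hypothesis cannot be relaxed.

One may still hope to dispense with it for almost every $b$. Spingarn and Rockafellar [17] deduced from Sard's theorem that, for $C^n$ constraints on $\mathbb R^n$ and almost every $b$, the active gradients are linearly independent throughout $S_b$. By the theorem of Bates [3], $C^{n-1,1}$ suffices. Whitney's example [18] shows that linear independence requires this much smoothness. It does not settle the matter for the Gould–Tolle qualification, which can hold at critical points, for instance at nondegenerate saddles.

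Several later results are related. Bolte, Hochart and Pauwels [4] treat definable constraints. Hamada, Hayano and Teramoto [12] examine Guignard's and other qualifications in generic smooth families. The refinements of Sard's theorem in [7, 14] concern the whole critical set, or subsets of prescribed Hausdorff measure. For one fixed objective and inequality constraints, Clarke [5] obtains multipliers at global solutions for almost every $b$ without higher smoothness, but his exceptional set depends on the objective. We know of no earlier determination of the smoothness needed for one null set to serve all objectives.

We show that the weakest qualification has the same threshold, $n$, as linear independence. A gain appears when the objectives are required to be smoother, and we compute it exactly. For linear or $C^2$ objectives the thresholds in dimensions $2,3,4,5,6,7,\dots$ are

$$\tfrac32,\quad 2,\quad \tfrac52,\quad 3,\quad 5,\quad 6,\quad\dots$$

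The jump is caused by a second kind of example, which for these objectives first exists in dimension six.

Our examples add Cantor sets of critical values, a device found in Grinberg [10] and, in infinite dimensions, Kupka [13]. The additional task here is to make every sublevel set support an objective at a critical point. The matching positive result rests on a packing lemma. Its exponent $(n+1)/2$ is related to Dudley's bound for approximating convex bodies [6], and its pairing of convex sets with their polars follows an idea of Arya, da Fonseca and Mount [2].

## 2. Definitions and terminology

We write $|\cdot|$ for the Euclidean norm and $\operatorname{vol}$ for outer Lebesgue measure. Points of $\mathbb R^n$ are often written $(z,t)\in\mathbb R^{n-1}\times\mathbb R$.

**DEFINITION 1.** For $x\in S_b$, let $B^*(x)$ be the set of sums $\sum\lambda_iDg_i(x)$ with $\lambda_i\ge0$ and $\lambda_i(g_i(x)-b_i)=0$ for $i\le m_0$. The *Kuhn–Tucker condition* is $Df(x)\in B^*(x)$.

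The *cone of tangents* $T(S_b,x)$ consists of the norm limits of sequences $\mu_j(x_j-x)$ with $\mu_j\ge0$, $x_j\in S_b$ and $x_j\to x$. Weak limits of the same sequences form $T_w(S_b,x)$. A prime denotes the polar cone. For (1.1), the qualifications of Gould–Tolle and of Guignard are, respectively,

$$T_w'(S_b,x)\subseteq B^*(x),\tag{2.1}$$

$$T'(S_b,x)\subseteq B^*(x).\tag{2.2}$$

They coincide in $\mathbb R^n$. In any Banach space, (2.2) implies (2.1), and (2.1) implies the Kuhn–Tucker condition at local maxima [9, Corollary 2].

**DEFINITION 2.** An objective $f$ has *order* $1$ at $x$ if it is continuous near $x$ and differentiable at $x$. It has *order* $s\in(1,2]$ if in addition

$$f(y)=f(x)+Df(x)(y-x)+O(|y-x|^s).$$

The vector $b$ is *$s$-exceptional* if there are a point $x\in S_b$ and an objective of order $s$ at $x$ which has a local maximum over $S_b$ at $x$ and violates the Kuhn–Tucker condition.

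In $\mathbb R^n$, by [9, Corollary 4], $b$ is $1$-exceptional exactly when (2.1) fails somewhere on $S_b$.

**DEFINITION 3.** For real $k>1$ write $k=l+\alpha$, with $l$ an integer and $0<\alpha\le1$. The class $\mathcal C^k$ consists of the $C^l$ maps whose derivatives of order $l$ are locally $\alpha$-Hölder. For integer $k$ this is $C^{k-1,1}_{\rm loc}$, which contains $C^k$.

**DEFINITION 4.** Let $1<s\le2$. A vector $\nu$ is an *$s$-normal* to $S\subseteq\mathbb R^n$ at $x$ if, for some $A$,

$$\nu\cdot(y-x)\le A|y-x|^s\quad\text{for all } y\in S \text{ near } x.$$

We do not require $x\in S$. For a real $C^1$ function $u$, let $E(u)$ be the set of critical points $x$ at which $\{u<u(x)\}$ has a nonzero $s$-normal.

If an objective of order $s>1$ has a local maximum over $S$ at $x$, its gradient is an $s$-normal to $S$ at $x$.

We use four known facts. In (i) and (ii) the domain may be any open subset of $\mathbb R^n$. Proofs of (ii)–(iv) are recalled in section 6.

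(i) (Sard; Bates [3].) If $g\in\mathcal C^k$ takes values in $\mathbb R^m$ and $k\ge n-m+1$, then $g(\{\operatorname{rank}Dg<m\})$ is null.

(ii) (Morse [15]; Norton [16].) If $g\in\mathcal C^k$, then $\{Dg=0\}$ is a countable union of sets on each of which $|g(x)-g(y)|\le C|x-y|^k$ for some $C$.

(iii) If $Z\subseteq\mathbb R^d$, $d\ge2$, and $\phi:Z\to\mathbb R$ satisfies $|\phi(x)-\phi(y)|\le C|x-y|^d$, then $\phi(Z)$ is null.

(iv) If $D\subset\mathbb R^d$ is a convex body with $0$ in its interior, and $D^\circ=\{z:q\cdot z\le1\text{ for all }q\in D\}$, then $\operatorname{vol}D\cdot\operatorname{vol}D^\circ\ge c_d>0$.

## 3. Statement of main results

For $n\ge2$ and $1\le s\le2$ put

$$\rho=1+\frac{n-1}{s},\qquad 
\kappa(n,s)=\begin{cases}\rho,& n-1\le 2s,\\ \max\{\rho,\,n-1\},& n-1>2s.\end{cases}$$

The first theorem is the lower bound.

**THEOREM 1.** *Let $1<k<\kappa(n,s)$. There is a function $g:\mathbb R^n\to\mathbb R$ of class $\mathcal C^k$, with compact sublevel sets, for which every $b\in[0,1]$ is $s$-exceptional for the constraint $g\le b$.*

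*More precisely, for each such $b$, some concave $C^1$ objective $f$ of order $s$ attains its global maximum over $\{g\le b\}$ at a point where $g=b$, $\nabla g=0$ and $\nabla f\ne0$. If $s=2$, then $g$ can be chosen so that these objectives are linear.*

The second theorem shows that this bound is exact, for any finite number of constraints.

**THEOREM 2.** *Let $g:\mathbb R^n\to\mathbb R^m$ be of class $\mathcal C^k$ with $k\ge\kappa(n,s)$. Then the $s$-exceptional right-hand sides of (1.1) form a null set.*

Since $\kappa(n,1)=n$, we obtain the following.

**COROLLARY 1.** *Let $n\ge2$ and $k>1$. The qualification (2.1) holds throughout $S_b$ for almost every $b$, for every $\mathcal C^k$ system (1.1) on $\mathbb R^n$, if and only if $k\ge n$.*

Taking $s=2$ gives the other end of the scale.

**COROLLARY 2.** *Let $n\ge2$ and $k>1$. Let $\mathcal F$ be a class of $C^{1,1}_{\rm loc}$ functions on $\mathbb R^n$ containing the linear functions. The following are equivalent.*

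*(a) For every $\mathcal C^k$ system (1.1) on $\mathbb R^n$ and almost every $b$, the Kuhn–Tucker condition holds at all local maxima over $S_b$ of all $f\in\mathcal F$.*

*(b) Either $n\le5$ and $k\ge(n+1)/2$, or $n\ge6$ and $k\ge n-1$.*

Infinite-dimensional spaces are treated in section 6.

## 4. Proof of theorem 1

Say that a set $J$ of positive integers has *density* $\delta$ if $\#(J\cap[1,N])=\delta N+O(1)$.

**LEMMA 4.1.** *Let $a>1$, and let $J$ have density $\delta$ with $0<\delta<1/a$. There are a compact set $\Gamma\subset\mathbb R$, a nonnegative coercive function $\phi\in\mathcal C^a(\mathbb R)$, and constants $c,C>0$ such that $\phi'=0$ on $\Gamma$ and*

$$\phi(\Gamma)=\Big\{\sum_{j\in J}\epsilon_j2^{-j}:\epsilon_j\in\{0,1\}\Big\},\tag{4.1}$$

$$\phi(x)-\phi(y)\le\min\{1,\,C|y-x|^a\}\qquad(x\in\Gamma,\ y\in\mathbb R),\tag{4.2}$$

$$\phi(y)-\phi(x)\ge c\,(y-x)^a\qquad(x\in\Gamma,\ y>x).\tag{4.3}$$

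*Proof.* Enumerate $J$ as $j_1<j_2<\cdots$ and put $\theta=2^{-1/(a\delta)}<\frac12$. Then $2^{-j_i}\asymp\theta^{ai}$. Let

$$\Gamma=\Big\{\sum_{i\ge1}\epsilon_i\theta^i:\epsilon_i\in\{0,1\}\Big\}\subset[0,L],\qquad L=\frac{\theta}{1-\theta}.$$

This null Cantor set has $2^{i-1}$ gaps of generation $i$, each of length $\ell_i=\theta^i(1-2\theta)/(1-\theta)$. Put

$$R_i=\sum_{r>i}2^{-j_r},\qquad \gamma_i=2^{-j_i}-R_i=\sum_{j>j_i,\ j\notin J}2^{-j}.$$

Since $\delta<1$, the runs of consecutive integers in $J$ have bounded length. Hence $\gamma_i\asymp2^{-j_i}\asymp\ell_i^a$.

Let $\omega(r)=(r(1-r))^{a-1}$. On a gap $(\beta,\beta+\ell_i)$ define

$$\psi(x)=c_i\,\ell_i^{a-1}\,\omega\big((x-\beta)/\ell_i\big),$$

with $c_i$ chosen so that the integral over the gap is $\gamma_i$. Thus $c_i\asymp1$. Set $\psi=0$ on $\Gamma$, $\psi(x)=(x-L)^{a-1}$ for $x>L$, and $\psi(x)=-|x|^{a-1}$ for $x<0$. Let $\phi(x)=\int_0^x\psi$. It is nonnegative and coercive.

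Write $a=l+\alpha$ as in Definition 3. The derivatives of $\omega$ of orders $0,\dots,l-1$ vanish at $0$ and $1$, and the last of them is $\alpha$-Hölder. The scaling preserves its Hölder constant, and the gaps are disjoint. Therefore $\phi\in\mathcal C^a$.

Moreover $|\psi|\asymp\operatorname{dist}(\cdot,\Gamma)^{a-1}$. This gives the bound $C|y-x|^a$ in (4.2). It also gives (4.3), because every interval contains a subinterval of comparable length disjoint from $\Gamma$.

Finally, $\gamma_r=R_{r-1}-2R_r$ and $2^rR_r\to0$. So the increase of $\phi$ across a basic interval of generation $i$ is

$$\sum_{r>i}2^{r-i-1}\gamma_r=R_i.$$

Consequently $\phi(\sum\epsilon_i\theta^i)=\sum\epsilon_i(R_i+\gamma_i)=\sum\epsilon_i2^{-j_i}$. This proves (4.1) and, since $\phi\ge0$, the bound $1$ in (4.2). ∎

**LEMMA 4.2.** *Let $1<s\le2$ and $1<k<\kappa(n,s)$. There are a coercive $g\in\mathcal C^k(\mathbb R^n)$ and $A>0$ such that every $b\in[0,1]$ is the value of $g$ at a critical point $(z^0,t^0)$ satisfying*

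$$g(z,t)\le b\ \Longrightarrow\ t-t^0\le A|z-z^0|^s.\tag{4.4}$$

*Proof.* Suppose first that $k<\rho$. The set $J_n=\{\lfloor i\rho\rfloor:i\ge1\}$ has density $1/\rho$. Distribute the remaining positive integers cyclically among $J_1,\dots,J_{n-1}$. Each of these has density

$$\frac{1-1/\rho}{n-1}=\frac1{s\rho}.$$

Apply Lemma 4.1 with $a=ks$ to $J_1,\dots,J_{n-1}$, and with $a=k$ to $J_n$. With the resulting $\phi_i$ and $\Gamma_i$, set

$$g(z,t)=\sum_{i<n}\phi_i(z_i)+\phi_n(t).$$

By (4.1) and binary expansion, each $b\in[0,1]$ is attained at a point $(z^0,t^0)\in\prod\Gamma_i$, and this point is critical. If $g(z,t)\le b$ and $t>t^0$, then (4.2) and (4.3) give

$$c(t-t^0)^k\le C'|z-z^0|^{ks}.$$

This is (4.4).

In the remaining case, $n-1>2s$ and $k<n-1$. Choose $a$ with $\max\{k,2s\}\le a<n-1$. Apply Lemma 4.1 to the residue classes modulo $n-1$, and set

$$g(z,t)=\sum_{i<n}\phi_i(z_i)+t^2.$$

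Each $b\in[0,1]$ is attained at a critical point $(z^0,0)$ with $z^0\in\prod\Gamma_i$. If $g(z,t)\le b$, then

$$t^2\le\sum_{i<n}\min\{1,\,C|z_i-z^0_i|^a\}\le C'|z-z^0|^{2s},$$

which again gives (4.4). ∎

For $s>1$, Theorem 1 follows with $f(z,t)=t-A|z-z^0|^s$. For $s=1$ and $k<n$, use the example for an $s'>1$ so close to $1$ that $k<1+(n-1)/s'$.

For $s=2$, replace $g$ by $\tilde g(z,t)=g(z,t+A|z|^2)$. Then (4.4) becomes

$$\tilde g(z,t)\le b\ \Longrightarrow\ t+2Az^0\cdot z\le t^0+A|z^0|^2.$$

Equality holds at the critical point $(z^0,\,t^0-A|z^0|^2)$. Thus the linear objective $t+2Az^0\cdot z$ has the required property, and Theorem 1 is proved. ∎

## 5. Proof of theorem 2

In the three lemmas below, $n\ge2$ and $1<s\le2$. The first bounds the length of a sequence in which each point protrudes beyond its predecessors. The factor $(\operatorname{vol}U)^{1/2}$ is what allows us to reach the endpoint $k=\kappa(n,s)$.

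**LEMMA 5.1.** *Let $A\ge1$ and $0<h<1$. Let $y_i=(z_i,t_i)$, $1\le i\le N$, lie in the unit ball of $\mathbb R^n$. Suppose there are $p_i\in\mathbb R^{n-1}$ with $|p_i|\le A$ and*

$$t_j-t_i-p_i\cdot(z_j-z_i)\le A|z_j-z_i|^s-3h\qquad(j<i).\tag{5.1}$$

*If an open set $U$ contains the balls of radius $(A+3)h^{1/s}$ about the $y_i$, then*

$$N\le C\,(\operatorname{vol}U)^{1/2}\,h^{-\rho},$$

*where $C$ depends only on $n,s,A$.*

*Proof.* Put $d=n-1$ and $\lambda=A^{2/s}h^{1-2/s}\ge1$. By considering whether $Ar^s\le h$, one sees that $Ar^s\le h+\lambda r^2$ for all $r\ge0$. For $y=(z,t)$ and $q\in\mathbb R^d$ define

$$a_y(q)=t-2\lambda|z|^2-q\cdot z,\qquad a_i=a_{y_i},\qquad q_i=p_i-4\lambda z_i.$$

Introduce the convex functions

$$w_0(q)=\frac{|q|^2}{8\lambda}-A^2-3,\qquad w_i=\max\{w_0,a_1,\dots,a_i\}.$$

For $j<i$ and $\zeta=z_j-z_i$, (5.1) gives

$$\begin{aligned}a_j(q)-a_i(q)&=t_j-t_i-p_i\cdot\zeta-2\lambda|\zeta|^2-(q-q_i)\cdot\zeta\\&\le-2h+\frac{|q-q_i|^2}{4\lambda}.\end{aligned}\tag{5.2}$$

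Also

$$a_i(q)-w_0(q)=t_i+A^2+3-\frac{|q+4\lambda z_i|^2}{8\lambda}.\tag{5.3}$$

If $|q-q_i|\le\sqrt{\lambda h}$, then $|q+4\lambda z_i|\le2A\sqrt\lambda$, so the right side of (5.3) is at least $2$. It follows that

$$w_{i-1}(q_i)\le a_i(q_i)-2h,\tag{5.4}$$

and that the compact convex set

$$D_i=\{q:w_{i-1}(q)\le a_i(q)-h\}$$

contains the ball of radius $\sqrt{\lambda h}$ about $q_i$. We estimate the sum of the volumes of the $D_i$, and then the sum of their reciprocals.

By (5.3), all the $D_i$ lie in a ball of radius $C\lambda$ about $0$, and $w_N-w_0\le A^2+4$. Since $w_i\ge w_{i-1}+h$ on $D_i$, no point belongs to more than $(A^2+4)/h$ of these sets. Hence

$$\sum_i\operatorname{vol}D_i\le C\lambda^d/h.\tag{5.5}$$

Next let

$$V_i=\Big\{y=(z,t):\ z_i-z\in\tfrac h2(D_i-q_i)^\circ,\ \ -2h<a_y(q_i)-a_i(q_i)<-h\Big\}.$$

We claim that $a_y\le w_i$ everywhere when $y\in V_i$. Given $q$, let $\mu$ be the Minkowski functional of $D_i-q_i$ at $q-q_i$. Then

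$$a_y(q)-a_i(q)=a_y(q_i)-a_i(q_i)+(q-q_i)\cdot(z_i-z)<(\mu-2)h/2.$$

For $\mu\le2$ this proves the claim. For $\mu>2$, consider the convex function $w_{i-1}-a_i$. It is at most $-2h$ at $q_i$, and it equals $-h$ at the boundary point $q_i+(q-q_i)/\mu$ of $D_i$. Its value at $q$ is therefore at least $(\mu-2)h$, and the claim follows in this case too.

On the other hand, (5.4) shows that $a_y(q_i)>w_{i-1}(q_i)$ for $y\in V_i$. Since the $w_i$ increase with $i$, the sets $V_i$ are pairwise disjoint.

For $y\in V_i$ we have $|z-z_i|\le\frac12\sqrt{h/\lambda}\le h^{1/s}$. The identity

$$a_y(q_i)-a_i(q_i)=t-t_i-p_i\cdot(z-z_i)-2\lambda|z-z_i|^2$$

then gives $|t-t_i|\le Ah^{1/s}+2h$. Thus $V_i\subseteq U$. By fact (iv),

$$\operatorname{vol}V_i=h\,(h/2)^d\operatorname{vol}\big((D_i-q_i)^\circ\big)\ge\frac{c\,h^{d+1}}{\operatorname{vol}D_i}.$$

Summing, we obtain

$$\sum_i\frac1{\operatorname{vol}D_i}\le C h^{-d-1}\operatorname{vol}U.\tag{5.6}$$

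The Cauchy–Schwarz inequality, (5.5) and (5.6) yield

$$N^2\le Ch^{-2}(\lambda/h)^d\operatorname{vol}U=C'h^{-2\rho}\operatorname{vol}U.\qquad∎$$

Now let $u\in\mathcal C^k$ be a real function on an open subset of $\mathbb R^n$, with $k=l+\alpha$. Let $\Sigma$ be the set where all its derivatives of orders $1,\dots,l$ vanish.

At a critical point outside $\Sigma$, some partial derivative of order less than $l$ vanishes and has nonzero gradient. Such points are therefore covered by countably many $C^1$ hypersurfaces. At a density point $x$ of $\Sigma$, Taylor's formula gives

$$|\nabla u(y)|\le C\operatorname{dist}(y,\Sigma)^{k-1}=o(|y-x|^{k-1}).$$

Consequently

$$u(y)-u(x)=o(|y-x|^k)\quad\text{for almost every critical point }x.\tag{5.7}$$

Let $E_1$ be the set of $x\in E(u)$ for which there are an $s$-normal $\nu$ to $\{u<u(x)\}$ at $x$ and a vector $v$ such that

$$\nu\cdot v>0,\qquad u(x+hv)-u(x)=O(h^\rho)\quad(h\downarrow0).$$

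**LEMMA 5.2.** *If $k\ge\rho$, then $u(E_1)$ is null.*

*Proof.* Fix $\nu$ and $v$ for each $x\in E_1$. After splitting $E_1$ into finitely many parts, permuting or reflecting coordinates, and rescaling, we may assume $\nu=(-p,1)$ and $\nu\cdot v=4$. Put

$$\Lambda(x)=\limsup_{h\downarrow0}h^{-\rho}|u(x+hv)-u(x)|.$$

Suppose that $y-x=(\zeta,\tau)$ is small, $u(y)<u(x)$, and $\sigma=\tau-p\cdot\zeta>0$. Then $\sigma\le|y-x|/2$ and $|y-x|\le(1+|p|)|\zeta|+\sigma$, so $|y-x|\le2(1+|p|)|\zeta|$. Thus $|y-x|^s$ can be replaced by a multiple of $|\zeta|^s$ in the normal inequality.

By a countable decomposition, it suffices to treat a set $Z\subseteq E_1$ with constants $A\ge1$ and $0<\delta<\frac12$ having the following properties. The diameter of $Z$ is less than $\delta$. For each $x\in Z$, the numbers $|p|$, $|v|$, $\Lambda(x)$ are less than $A$, and

$$\tau-p\cdot\zeta\le A|\zeta|^s\quad\text{if }\ |(\zeta,\tau)|<2\delta\ \text{ and }\ u(x+(\zeta,\tau))<u(x).\tag{5.8}$$

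We claim that if $Z'\subseteq Z$, if $\Lambda<M$ on $Z'$, and if $U\supseteq Z'$ is open and bounded, then

$$\operatorname{vol}u(Z')\le CM(\operatorname{vol}U)^{1/2},\qquad C=C(n,s,A).\tag{5.9}$$

Outer measure is continuous along increasing unions. We may therefore assume that, for some $\eta>0$, the set $Z'$ has distance at least $\eta$ from the complement of $U$, and

$$u(x+hv)<u(x)+Mh^\rho\qquad(x\in Z',\ 0<h<\eta).$$

Take $h$ small. Let $x_1,\dots,x_N\in Z'$ satisfy $u(x_{i+1})\ge u(x_i)+Mh^\rho$, and put $y_i=x_i+hv_i=(z_i,t_i)$. For $j<i$ we have $u(y_j)<u(x_i)$. Hence (5.8) gives

$$\nu_i\cdot(y_j-y_i)\le A(|z_j-z_i|+Ah)^s-4h\le2A|z_j-z_i|^s-3h.$$

After a translation, Lemma 5.1 yields $N\le C(\operatorname{vol}U)^{1/2}h^{-\rho}$. When $N$ is maximal, the intervals of radius $Mh^\rho$ about the numbers $u(x_i)$ cover $u(Z')$. This proves (5.9).

Apply (5.9) to $\{x\in Z:\Lambda(x)=0\}$ and let $M\to0$. The rest of $Z$ is null by (5.7), so for it we may take $M=A$ and let $\operatorname{vol}U\to0$. Both images are null. ∎

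**LEMMA 5.3.** *If $k\ge\kappa(n,s)$, then $u(E(u))$ is null.*

*Proof.* We may take $k=\kappa(n,s)$. By Lemma 5.2, only $E_2=E(u)\setminus E_1$ remains. Taylor's formula shows that $E_2\cap\Sigma=\emptyset$. If $k\le2$, then $\Sigma$ is the whole critical set and we are done.

Otherwise $n\ge3$, and $E_2$ lies in countably many Lipschitz graphs of dimension $n-1\ge2$. By fact (iii), it is enough to divide $E_2$ into countably many sets on each of which

$$|u(x)-u(y)|\le C|x-y|^{n-1}.\tag{5.10}$$

If $k\ge n-1$, fact (ii) does this. If not, the definition of $\kappa$ gives $n-1\le2s$ and $k=\rho\in(2,3]$.

In that case fix $x\in E_2$ and a unit $s$-normal $\nu$ to $\{u<u(x)\}$ at $x$. Let $Q=D^2u(x)$. For $v\in\ker Q$ we have $u(x+hv)-u(x)=O(h^\rho)$. As $x\notin E_1$, the vector $\nu$ is orthogonal to $\ker Q$, so $\nu=Qw$ for some $w$.

Let $y$ be a critical point with $r=|y-x|$ small. From $0=\nabla u(y)=Q(y-x)+O(r^{k-1})$ we get

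$$\nu\cdot(y-x)=O(r^{k-1}).$$

Suppose $\Delta=u(x)-u(y)>0$, and note that $\Delta=O(r^2)$. Let $H>0$ bound $\|D^2u\|$ near $x$. The point $y'=y+(\Delta/H)^{1/2}\nu$ satisfies $|y'-x|=O(r)$ and

$$u(y')\le u(y)+\Delta/2<u(x).$$

The normal inequality at $y'$ therefore gives

$$(\Delta/H)^{1/2}=\nu\cdot(y'-x)-\nu\cdot(y-x)\le C(r^s+r^{k-1}).$$

Both $2s$ and $2(k-1)=2(n-1)/s$ are at least $n-1$. So there is an integer $j=j(x)$ such that $u(x)-u(y)\le j|x-y|^{n-1}$ for all critical $y$ within distance $1/j$ of $x$.

Group the points of $E_2$ according to $j$, and subdivide into sets of diameter less than $1/j$. On each set the inequality applies with $x$ and $y$ in either order. This gives (5.10). ∎

*Proof of theorem 2.* Inactive constraints play no local role, and there are only finitely many subsystems. It therefore suffices to show, for each system with $m\ge1$, that $g(G)$ is null, where $G$ is the set of points $x$ witnessing that $b=g(x)$ is $s$-exceptional.

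At such a point the gradients are linearly dependent. Fact (i) thus settles the case $s=1$. It also settles $m\ge3$, because $\kappa(n,s)\ge n-2$, and it settles $m=2$ when $k\ge n-1$. Assume from now on that $s>1$.

We use the following observation.

> (∗) If $\nabla u(x)=0$ and $\{u=u(x)\}$ has a nonzero $s$-normal $\nu$ at $x$, then $x\in E(u)\cup E(-u)$.

Indeed, for suitable $A$ and $\delta$, the function $u-u(x)$ has no zero on the convex set
$$\{y:|y-x|<\delta,\ \nu\cdot(y-x)>A|y-x|^s\}.$$
It has constant sign there, which proves (∗). Together with Lemma 5.3, this settles $m=1$ for both kinds of constraint.

There remains the case $m=2$, $k<n-1$. Here $n\in\{4,5\}$ and $k\ge(n+1)/2>2$. By fact (ii), the image of $\{Dg=0\}$ has Hausdorff dimension at most $n/k<2$, so it is null.

Near a point of rank one we may assume $\nabla g_2\ne0$ and choose $\mathcal C^k$ coordinates $(z,t)$ in which $g_2=t$. This change preserves the order of objectives and the Kuhn–Tucker condition. Countably many such charts suffice. For $x=(z,t)\in G$ in a chart we have $\nabla g_1(x)=ce_n$, and $S_{g(x)}$ has an $s$-normal $\nu=(\nu',\nu_n)\notin B^*(x)$.

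Suppose $\nu'\neq0$. Restriction to the slice with $t$ fixed and (∗) give

$$z\in E(g_1(\cdot,t))\cup E(-g_1(\cdot,t)).\tag{5.11}$$

The set of all $(z,t)$ satisfying (5.11) is $\sigma$-compact. To see this, use unit normals and fix the constant and the radius of the open ball in Definition 4. Since the sublevel inequality is strict, the resulting condition is closed. The image of this set under $g$ is therefore measurable. Its sections with $t$ fixed are null by Lemma 5.3, because $\kappa(n-1,s)\le\kappa(n,s)$. By Fubini's theorem the image is null.

Suppose $\nu'=0$. Since $\nu\notin B^*(x)$, the second constraint is an inequality and we may take $\nu=-e_n$. If $c\ne0$, the same condition forces the first constraint to be an inequality with $c>0$. Then $x-\tau e_n$ is feasible for small $\tau>0$, contradicting normality. Thus $\nabla g_1(x)=0$.

Points $y$ violating the second constraint satisfy $\nu\cdot(y-x)<0$. Hence $\nu$ is also an $s$-normal to the set defined by the first constraint alone. By (∗) and Lemma 5.3, $g_1(x)$ belongs to a fixed null set. This completes the proof. ∎

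## 6. Supplementary results

For one polynomial inequality on an infinite-dimensional space, the dividing line falls between degrees three and four. The positive half uses the convexity of the region where a cubic has positive semidefinite Hessian, an observation also exploited in [1].

**PROPOSITION 6.1.** *Let $g$ be a continuous real polynomial of degree at most three on a Banach space. For all but at most one $b$, qualification (2.2) holds throughout $\{g\le b\}$.*

*Proof.* Only critical points $x$ with $g(x)=b$ need attention. If $D^2g(x)$ takes a negative value, then $T(S_b,x)$ contains the nonempty symmetric open set $\{v:D^2g(x)(v,v)<0\}$. Its polar is then $\{0\}$.

If $x$ and $y$ are critical points with positive semidefinite Hessians, then $g$ is convex on $[x,y]$, since $D^2g$ is affine. Its derivative vanishes at both ends, so $g(x)=g(y)$. ∎

**EXAMPLE 6.1.** *Every infinite-dimensional Banach space carries a continuous quartic polynomial $g$ such that, for each $b\in[0,1]$, a nonzero continuous linear functional attains its maximum over $\{g\le b\}$ at a critical point of $g$. In particular, (2.1) fails there.*

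Choose a normalized basic sequence $(e_j)_{j\ge0}$. Extend its coefficient functionals to a bounded sequence $(e_j^*)$ in $X^*$, and write $x_j=e_j^*(x)$. Let

$$P(r)=6r^4-14r^3+9r^2.$$

Then $P\ge0$, $P(0)=0$, $P(1)=1$ and $P'(r)=6r(4r-3)(r-1)$. In particular $P\ge1$ on $[\frac34,\infty)$, and so

$$P(\epsilon)-P(r)\le256(r-\epsilon)^4\qquad(\epsilon\in\{0,1\},\ r\in\mathbb R).$$

Define

$$q(x)=16\sum_{j\ge1}2^{-j/2}j^4x_j^2,\qquad g(x)=(x_0+q(x))^2+\sum_{j\ge1}2^{-j}P(j^2x_j).$$

For $b=\sum\epsilon_j2^{-j}$, let $\bar x=\sum_{j\ge0}\bar x_je_j$, where $\bar x_j=\epsilon_j/j^2$ for $j\ge1$ and $\bar x_0=-q(\bar x)$. (The function $q$ does not involve $x_0$.) Then $g(\bar x)=b$ and $Dg(\bar x)=0$. If $g(x)\le b$, then

$$(x_0+q(x))^2\le256\sum_{j\ge1}2^{-j}j^8(x_j-\bar x_j)^4\le q(x-\bar x)^2.$$

Thus the nonconstant affine function $x_0+q(x)-q(x-\bar x)$ is nonpositive on $\{g\le b\}$ and vanishes at $\bar x$.

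Gould and Tolle separate weak from norm tangents by means of a sequence [9, Example 6.1]. The next example shows that the difference between the two qualifications can persist over an interval of right-hand sides.

**EXAMPLE 6.2.** *There is a continuous polynomial $g$ on separable Hilbert space such that (2.1) holds throughout $\{g\le b\}$ for every $b$, while (2.2) fails at some point for every $b\in[0,1]$.*

Let $P(r)=c\int_0^r\tau^6(1-\tau)^6\,d\tau$, normalized by $P(1)=1$. Define $L:\ell^2\to\ell^2$ by $Le_j=e_j/j$. On $\ell^2\times\mathbb R\times\ell^2$ put

$$R(t,y)=(\|y\|^2-t^2)^2+\|Ly\|^4,\qquad g(x,t,y)=\sum_{j\ge1}2^{-j}P(j^2x_j)+tR(t,y).$$

The form $R$ is positive away from the origin. By Euler's identity, a critical point of $tR$ has $t=0$, and then $\partial_t(tR)=R=0$ gives $y=0$. So the critical points of $g$ are the points $(\bar x,0,0)$ with $\bar x_j\in\{0,j^{-2}\}$. Their values fill $[0,1]$.

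Only these points, with $b=g(\bar x,0,0)$, need examination. At such a point $B^*=\{0\}$ and

$$g(\bar x+\xi,t,y)-b=tR(t,y)+O(\|\xi\|^7).$$

Hence $T=\{t\le0\}$, and (2.2) fails.

Since $P$ is strictly increasing and $\tau R(\tau,\tau e_j)=\tau^5j^{-4}$, the point $(\bar x-\tau e_1,\tau,\tau e_j)$ is feasible for each $\tau>0$ and all large $j$. It follows that $(-e_1,1,0)\in T_w$. Therefore $T_w'=\{0\}$, and (2.1) holds.

We finish by recalling the proofs of the classical facts from section 2.

*Proof of (ii).* Fix $\alpha\in(0,1]$. We prove the following statement by induction on $d$ and $l\ge0$. Any subset $Z$ of an open set $O\subseteq\mathbb R^d$ is a countable union of sets $Z_i\subseteq\psi_i(B_i)$, where $B_i$ is a closed ball of dimension at most $d$ and $\psi_i:B_i\to O$ is bi-Lipschitz, such that every $u\in C^{l,\alpha}_{\rm loc}(O)$ vanishing on $Z$ satisfies

$$|u(y)|\le C_{i,u}|y-x|^{l+\alpha}\qquad(x\in Z_i,\ y\in\psi_i(B_i)).$$

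The cases $d=0$ and $l=0$ are immediate. Otherwise let $Z'\subseteq Z$ be the set where all such $u$ have zero gradient. Apply the case $(d,l-1)$ to $Z'$ and the partial derivatives of $u$, and integrate along the images of segments under $\psi_i$. Near a point of $Z\setminus Z'$, the set $Z$ lies in a $C^{l,\alpha}$ graph of dimension $d-1$, and the case $(d-1,l)$ applies in the coordinates of that graph.

To obtain (ii), apply the case $(n,l-1)$ to $Z=\{Dg=0\}$ and the first partial derivatives of $g$, and integrate once more. ∎

*Proof of (iii).* We may assume that $Z$ is compact. Null subsets of $Z$ have null image. Let $x$ be a density point of $Z$ and $N$ a positive integer. Every $y\in Z$ close enough to $x$ can be joined to $x$ by a chain in $Z$ of $N$ steps, each of length at most $2|y-x|/N$. Therefore

$$|\phi(y)-\phi(x)|\le C2^dN^{1-d}|y-x|^d.$$

As $d\ge2$, this shows $\phi(y)-\phi(x)=o(|y-x|^d)$. By Vitali's covering lemma, the density points also have null image. ∎

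*Proof of (iv).* By John's theorem, $D$ lies in a translate of a centered ellipsoid $\mathcal E$ with $\operatorname{vol}\mathcal E\le d^d\operatorname{vol}D$. Since $0\in D$, we have $D\subseteq2\mathcal E$ and hence $D^\circ\supseteq\frac12\mathcal E^\circ$. The product $\operatorname{vol}\mathcal E\cdot\operatorname{vol}\mathcal E^\circ$ depends only on $d$. ∎
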